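\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Blockwise inertial extragradient algorithms for non-Lipschitz, nonmonotone variational inequalities and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We seek the minimum-norm common solution of a variational inequality and a demicontractive fixed point problem in a Hilbert space. Tan, Fan and Qin proved strong convergence of inertial Mann-type extragradient algorithms when the operator is monotone and Lipschitz continuous. We replace both hypotheses by one demiclosedness condition, without introducing a line search. The resulting theorem contains theirs. It covers every continuous pseudomonotone operator, with no uniform or weak continuity, and every monotone operator, with no continuity at all. For $\nu$-H\"older operators, $0\le\nu\le1$, the same algorithm reaches a residual of order $N^{-(1+\nu)/4}(\ln N)^{(1-\nu)/2}$ in $N$ steps without knowing $\nu$. We prove that no deterministic method has a better power of $N$.
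\end{abstract}

\section{Introduction}
Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A,T:H\to H$. The variational inequality problem asks to
\begin{equation}\tag{VIP}
\text{find } q\in C \text{ such that } \ip{Aq}{p-q}\ge0\quad\forall p\in C .
\end{equation}
Its solution set is $\VI(C,A)$. We also use the closed convex set of Minty solutions,
\[
S(C,A)=\{q\in C:\ \ip{Ap}{p-q}\ge 0\ \ \forall p\in C\}.
\]
The two sets coincide when $A$ is continuous and pseudomonotone. For a discontinuous monotone operator, $S(C,A)$ is the solution set of the associated set-valued problem (Lemma~\ref{lem:mono}). The basic explicit methods for (VIP) are the extragradient method \cite{Kor} and its one-projection variants \cite{CGR,Tseng}.

We want a solution that also lies in the fixed point set $\Fix(T)$. Building on \cite{KS,TH}, Tan, Fan and Qin \cite{TFQ} studied the iteration
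\begin{equation}\tag{iMSEGM}\label{old}
\left\{\begin{aligned}
&s^k=x^k+\delta_k(x^k-x^{k-1}),\qquad y^k=P_C(s^k-\gamma_kAs^k),\\
&z^k=P_{H_k}(s^k-\gamma_kAy^k),\qquad H_k=\{x:\ip{s^k-\gamma_kAs^k-y^k}{x-y^k}\le0\},\\
&x^{k+1}=(1-\theta_k-\eta_k)z^k+\eta_kTz^k,
\end{aligned}\right.
\end{equation}
and three variants of it. Here
\begin{equation}\label{oldrule}
\delta_k=\min\Big\{\delta,\frac{\zeta_k}{\|x^k-x^{k-1}\|}\Big\},\qquad
\gamma_{k+1}=\min\Big\{\gamma_k,\frac{\phi_0\|s^k-y^k\|}{\|As^k-Ay^k\|}\Big\},
\end{equation}
where $\phi_0\in(0,1)$ and a fraction with zero denominator means $+\infty$. Their main theorem gives strong convergence to the minimum-norm point of $\VI(C,A)\cap\Fix(T)$. It assumes that $A$ is monotone and Lipschitz continuous, that $T$ is $\lambda$-demicontractive with $I-T$ demiclosed at zero, and that $\eta_k$ lies in an interval determined by $\lambda$.

The assumptions on $A$ have been relaxed in several ways. Uzor, Alakoya and Mewomo \cite{UAM} treat the common solution problem for Lipschitz pseudomonotone operators. For (VIP) alone, an Armijo search allows operators that are uniformly continuous on bounded sets \cite{BI,TSI,CDP}; in the pseudomonotone case a weak continuity condition is added. Babu et al.\ \cite{BIYZ} state weak convergence for continuous monotone operators, again with a line search. Chu, Liu and Huang \cite{CLH} avoid the search in finite dimensions under generalized smoothness and a sharpness condition. Ye and He \cite{YH} dispense with monotonicity in finite dimensions, using a line search and a growing number of half-spaces.

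For a single monotone problem, strongly convergent explicit schemes without Lipschitz continuity go back to iterative regularization \cite{Bruck,Nev}. That approach rests on monotonicity, which neither a pseudomonotone $A$ nor a demicontractive $T$ provides. The recent method of D\'iaz Mill\'an \cite{DM} handles set-valued monotone operators, but needs an oracle that approximately maximizes the Minty gap.

Our algorithm groups extragradient steps into blocks and applies the Mann step once per block. Each step uses two values of $A$ and one projection onto $C$. No step is rejected, and the storage is fixed. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item Strong convergence holds under one condition on $A$, which we call averaged demiclosedness (Theorem~\ref{thm:main}). The theorem applies to all monotone operators and, after normalization, to all continuous pseudomonotone ones. These may be unbounded on bounded sets, and $\lambda$ need not be known. The main theorem of \cite{TFQ} is a special case (Remark~\ref{rem:old}).
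\item The result extends to finitely many variational inequalities, and so to continuous pseudocontractions, for which $\lambda=1$ (Theorem~\ref{thm:family} and Corollary~\ref{cor:hemi}).
\item For $\nu$-H\"older operators the residual after $N$ steps is $O(N^{-(1+\nu)/4}(\ln N)^{(1-\nu)/2})$ (Theorem~\ref{thm:rate}). The power of $N$ is optimal for every $\nu\in[0,1]$ (Example~\ref{ex:lower}).
\item The theorem of \cite{TFQ} is false for H\"older operators if the algorithm is left unchanged (Example~\ref{ex:old}). No deterministic method works if averaged demiclosedness is weakened to ordinary demiclosedness (Example~\ref{ex:plain}).
\end{enumerate}
To our knowledge, (i) is new for the common solution problem already when $A$ is monotone and merely continuous.

Several ingredients are borrowed. The inertial and Mann steps are those of \cite{TFQ}. The step size modifies the AdaGrad-type rules of \cite{BL,ABM}; see \cite{Sto,CRSN} for universal methods for (VIP) alone. Clipping is used for variational inequalities in \cite{Gor}, and normalization is classical in quasiconvex minimization \cite{Kiw}. Averaging two points of an inner trajectory is the idea of Lookahead \cite{ZLHB,PXC}. We average the first point with the \emph{farthest} one, so that the decrease in distance to the solutions controls the whole block. Local convex hulls as a measure of stationarity come from Goldstein \cite{Gol}. The subsequence argument is in the spirit of Maing\'e \cite{Mai}, and the lower bound uses a resisting oracle as in \cite{NY}.

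Section~\ref{sec2} contains definitions and auxiliary results. Section~\ref{sec3} presents and analyzes the algorithms. Section~\ref{sec4} gives the three examples, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $N_C$ for the normal cone, and $t_+=\max\{t,0\}$. The projection satisfies $x-P_Cx\in N_C(P_Cx)$. Consequently, if $x,p\in C$, $g\in H$ and $r=x-P_C(x-g)$, then
\begin{equation}\label{proj}
\|r\|^2\le\ip{g}{r},\qquad \ip{g}{x-p}\le\|r\|\,(\|g\|+\|x-p\|).
\end{equation}
For $M\in(0,\infty]$ let $[g]_M=g/\max\{1,\|g\|/M\}$, the projection of $g$ onto the ball of radius $M$. Put $\hat Ax=[Ax]_1$.

\begin{definition}
Let $\Fix(T)\neq\emptyset$ and $\lambda\in[0,1)$. The mapping $T$ is \emph{$\lambda$-demicontractive} if
\begin{equation}\label{demi}
\ip{x-Tx}{x-u}\ge\tfrac{1-\lambda}{2}\|x-Tx\|^2\qquad\forall x\in H,\ u\in\Fix(T).
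\end{equation}
It is \emph{hemicontractive} if \eqref{demi} holds with $\lambda=1$, and \emph{pseudocontractive} if $I-T$ is monotone. We call $I-T$ \emph{demiclosed at zero} if $x^j\rightharpoonup q$ and $x^j-Tx^j\to0$ imply $q=Tq$.
\end{definition}

The fixed point set of a demicontractive mapping is closed and convex; see \cite[Section 2]{TFQ}.

\begin{definition}
The operator $A$ is
\begin{itemize}
\item \emph{monotone} if $\ip{Ax-Ay}{x-y}\ge0$ for all $x,y\in H$;
\item \emph{pseudomonotone} if $\ip{Ax}{y-x}\ge0$ implies $\ip{Ay}{y-x}\ge0$, for all $x,y\in H$;
\item \emph{quasimonotone} if $\ip{Ax}{y-x}>0$ implies $\ip{Ay}{y-x}\ge0$, for all $x,y\in H$;
\item \emph{$\nu$-H\"older} on $X$ with constant $L$ if $\|Ax-Ay\|\le L\|x-y\|^\nu$ for all distinct $x,y\in X$. For $\nu=0$ this only says that $A$ is bounded on $X$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:AD}
For $x\in C$ and $\varepsilon\ge0$ let $K_\varepsilon(x)=\conv\{\hat Ay:\ y\in C,\ \|y-x\|\le\varepsilon\}$. The pair $(C,A)$ has the \emph{averaged demiclosedness property} (AD) if
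\[
x^j\in C,\quad x^j\rightharpoonup q,\quad \varepsilon_j\to0,\quad g^j\in K_{\varepsilon_j}(x^j),\quad x^j-P_C(x^j-g^j)\to0
\]
together imply $q\in S(C,A)$.
\end{definition}

\begin{remark}\label{rem:sets}
Constant sequences show that (AD) implies $\VI(C,A)\subset S(C,A)$. If $A$ is continuous, the reverse inclusion follows by testing with $q+t(p-q)$ and letting $t\downarrow0$.
\end{remark}

\begin{lemma}[\cite{Xu}]\label{lem:xu}
Let $d_k,\varepsilon_k\ge0$ and $\alpha_k\in[0,1]$ satisfy $d_{k+1}\le(1-\alpha_k)d_k+\alpha_k\xi_k+\varepsilon_k$. If $\sum\alpha_k=\infty$, $\limsup\xi_k\le0$ and $\sum\varepsilon_k<\infty$, then $d_k\to0$.
\end{lemma}

\begin{lemma}\label{lem:mono}
Let $A:H\to H$ be monotone, with a maximal monotone extension $\bar A$. Then $A$ is bounded near each point, $\bar A+N_C$ is maximal monotone, and $S(C,A)=(\bar A+N_C)^{-1}(0)$.
\end{lemma}
\begin{proof}
Since $\bar A$ has full domain, the first two assertions are Rockafellar's local boundedness and sum theorems; see \cite{BC}. Let $q\in S(C,A)$, $p\in C$, $a\in\bar Ap$ and $p'=(p+q)/2$. Then $\ip{a}{p-q}\ge\ip{Ap'}{p-q}\ge0$. So $(q,0)$ is monotonically related to the graph of $\bar A+N_C$, and hence belongs to it. The converse inclusion follows from monotonicity.
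\end{proof}

The next lemma gives three sources of (AD). Its third case is the property on which proofs in the Lipschitz and uniformly continuous settings usually rest; compare \cite{KS}.

\begin{lemma}\label{lem:classes}
The pair $(C,A)$ satisfies (AD) in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $A$ is monotone.
\item $Ax=Bx/\|Bx\|$, with $Ax=0$ when $Bx=0$. Here $B:H\to H$ is continuous, and is either pseudomonotone, or quasimonotone with no zero in $C\setminus S(C,B)$. In this case $S(C,A)=\VI(C,B)$.
\item $A$ is uniformly continuous on bounded subsets of $C$, and $q\in S(C,A)$ whenever $x^j\in C$, $x^j\rightharpoonup q$ and $x^j-P_C(x^j-Ax^j)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $x^j,g^j,\varepsilon_j,q$ as in Definition~\ref{def:AD}. Then $q\in C$ and $\|g^j\|\le1$. By \eqref{proj},
\begin{equation}\label{gap0}
\limsup_j\ip{g^j}{x^j-p^j}\le0\quad\text{for every bounded sequence }\{p^j\}\subset C .
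\end{equation}

We treat (i) and (ii) together, with $B=A$ in case (i). In both cases $S(C,A)=S(C,B)$. Suppose that $q$ is not in this set, and choose $p\in C$ with $\ip{Bp}{q-p}=2c>0$. Let $Y$ consist of all $y\in C$ with $\|y-x^j\|\le\varepsilon_j$ for some $j\ge j_0$. For large $j_0$, the set $Y$ is bounded and $\ip{Bp}{y-p}\ge c$ on $Y$. It is enough to find $c'>0$ such that
\begin{equation}\label{sep}
\ip{\hat Ay}{y-p}\ge c'\qquad\forall y\in Y .
\end{equation}
Indeed, \eqref{sep} gives $\ip{g^j}{x^j-p}\ge c'-\varepsilon_j$ for $j\ge j_0$, contrary to \eqref{gap0}.

In case (i), choose $r>0$ such that $A$ is bounded on the closed ball of radius $r$ about $p$. There is $m>0$ such that, for $y\in Y$ and $\|h\|\le r$,
\[
\ip{Ay}{y-p-h}\ge\ip{A(p+h)}{y-p-h}\ge-m .
\]
Put $t=\ip{Ay}{y-p}$. Monotonicity gives $t\ge c$, and maximizing over $h$ gives $r\|Ay\|\le t+m\le t(1+m/c)$. So \eqref{sep} holds with $c'=\min\{c,rc/(c+m)\}$.

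In case (ii), continuity at $p$ and boundedness of $Y$ give $r>0$ such that $\ip{B(p+h)}{y-p-h}>0$ for $y\in Y$ and $\|h\|\le r$. Under either hypothesis $B$ is quasimonotone, so $\ip{By}{y-p}\ge r\|By\|$. No point of $Y$ lies in $S(C,B)$, while every zero of $B$ in $C$ does; for pseudomonotone $B$ the latter is immediate from the definition. Hence $By\ne0$ on $Y$, and \eqref{sep} holds with $c'=r$. Remark~\ref{rem:sets} now gives $\VI(C,B)=\VI(C,A)\subset S(C,A)=S(C,B)\subset\VI(C,B)$.

In case (iii), uniform continuity and convexity of $C$ make $\{Ax^j\}$ bounded. Also $g^j-\hat Ax^j\to0$. With $p^j=P_C(x^j-Ax^j)$, \eqref{proj} gives
\[
\|x^j-p^j\|^2\le\max\{1,\|Ax^j\|\}\,\ip{\hat Ax^j}{x^j-p^j}.
\]
By \eqref{gap0}, $x^j-p^j\to0$. Thus $q\in S(C,A)$.
\end{proof}

\begin{remark}
Cases (i) and (ii) go beyond uniform continuity even for continuous operators. On $\ell^2$, the operator $(Ax)_i=x_i^{2i+1}$ is monotone and continuous, but unbounded on the ball of radius $2$. Its product with any positive continuous function is continuous and pseudomonotone.
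\end{remark}

\section{Main results}\label{sec3}
We work under the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The pair $(C,A)$ satisfies (AD).
\item $T$ is $\lambda$-demicontractive for some $\lambda\in[0,1)$, and $I-T$ is demiclosed at zero.
\item $\Omega:=S(C,A)\cap\Fix(T)\ne\emptyset$.
\item $\theta_k\in(0,1)$, $\theta_k\to0$ and $\sum\theta_k=\infty$. The positive sequences $\zeta_k,\eta_k,\ell_k$ satisfy
\[
\zeta_k/\theta_k\to0,\qquad\theta_k/\eta_k\to0,\qquad\theta_k/\ell_k^2\to0,\qquad\limsup\eta_k<1-\lambda .
\]
\end{enumerate}
For instance, $\theta_k=1/(k+1)$, $\zeta_k=\theta_k^2$ and $\eta_k=\ell_k=\theta_k^{1/3}$ satisfy (C4) for every $\lambda<1$.

\subsection{The blockwise inertial Mann-type extragradient algorithm}
The index $k$ counts blocks. The index $n$ counts extragradient steps and is never reset.

\begin{algo}\label{alg}
\textbf{Initialization.} Choose $\delta,\gamma,M>0$, $\phi\in(0,1)$ and $x^0,x^1\in H$. Put $G_1=3$. For $k=1,2,\dots$ do the following.

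\smallskip\noindent\textbf{Step 1.} Put $s^k=x^k+\delta_k(x^k-x^{k-1})$, with $\delta_k$ as in \eqref{oldrule}.

\smallskip\noindent\textbf{Step 2.} Let $m$ be the first unused step index, and put $v^m=s^k$. For $n=m,m+1,\dots$ set
\begin{equation}\label{rule}
\gamma_n=\frac{\gamma}{\sqrt{G_n}\,\ln G_n},\qquad M_n=MG_n^{1/8},
\end{equation}
and compute
\[
\left\{\begin{aligned}
&a^n=[Av^n]_{M_n},\qquad y^n=P_C(v^n-\gamma_na^n),\qquad b^n=[Ay^n]_{M_n},\\
&w^n=P_{H_n}(v^n-\gamma_nb^n),\qquad H_n=\{x:\ip{v^n-\gamma_na^n-y^n}{x-y^n}\le0\},\\
&e_n=\big(\gamma_n^2\|a^n-b^n\|^2-\phi^2\|v^n-y^n\|^2\big)_+,\qquad G_{n+1}=G_n+e_n/\gamma_n^2+\chi_n .
\end{aligned}\right.
\]
Here $\chi_n=1$ if the step is \emph{clipped}, meaning $\max\{\|Av^n\|,\|Ay^n\|\}>M_n$, and $\chi_n=0$ otherwise. If $\gamma_m+\dots+\gamma_n\ge\ell_k$, close the block $\mathcal B_k=\{m,\dots,n\}$. Otherwise continue with $v^{n+1}=w^n$.

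\smallskip\noindent\textbf{Step 3.} Let $\bar w^k$ be a point of $\{w^n:n\in\mathcal B_k\}$ farthest from $w^m$. Put $z^k=(w^m+\bar w^k)/2$.

\smallskip\noindent\textbf{Step 4.} Put $x^{k+1}=(1-\theta_k-\eta_k)z^k+\eta_kTz^k$.
\end{algo}

\begin{remark}
The \emph{Tseng variant} uses $w^n=y^n-\gamma_n(b^n-a^n)$ instead. Every result below holds for both variants. The point $\bar w^k$ is updated as the block proceeds, so the block need not be stored. A block with one step gives $z^k=w^m$.
\end{remark}

We begin with the step size rule. Its first property holds for any mapping $A$.

\begin{lemma}\label{lem:step}
\begin{enumerate}[label=(\roman*)]
\item For every $A:H\to H$,
\begin{equation}\label{adm}
\sum_n\gamma_n=\infty,\qquad\sum_ne_n<\infty,\qquad\inf_nM_n>0 .
\end{equation}
In particular, every block is finite. The bound on $\sum e_n$ depends only on $\gamma$ and $M$.
\item Suppose that all $v^n,y^n$ lie in a set on which $\|Ax\|\le\bar M$ and $A$ is $\nu$-H\"older with constant $L>0$, where $\nu\in[0,1]$. Then at most $(\bar M/M)^8$ steps are clipped, and
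\[
\gamma_n\ge c\,\big(n\ln^2(n+1)\big)^{-(1-\nu)/2},
\]
where $c>0$ depends only on $\nu,L,\bar M,\gamma,M,\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\Delta_n=G_{n+1}-G_n$, $c_0=4M^2+1$ and $F(t)=t\ln^2t$, so that $\gamma_n^2=\gamma^2/F(G_n)$. We have
\[
0\le\Delta_n\le4M_n^2+1\le c_0G_n^{1/4}.
\]
By concavity, $G_{n+1}^{3/4}-G_n^{3/4}\le c_0$. Hence $G_n\le(3+c_0n)^{4/3}$, which gives $\sum\gamma_n=\infty$. Also $G_{n+1}\le(1+c_0)G_n$, so $F(G_{n+1})\le c_1F(G_n)$ with $c_1=(1+c_0)(1+\ln(1+c_0))^2$. Therefore
\[
\sum_ne_n\le\gamma^2\sum_n\frac{\Delta_n}{F(G_n)}\le c_1\gamma^2\int_3^\infty\frac{dt}{t\ln^2t}\le c_1\gamma^2 .
\]
Finally, $M_n\ge M$.

(ii) A clipped step has $G_n<\bar G:=(\bar M/M)^8$ and $\Delta_n\ge1$. This bounds the number of such steps. At an unclipped step put $t=\|v^n-y^n\|$. Then $\Delta_n=0$ if $t=0$, and otherwise
\[
\Delta_n\le(L^2t^{2\nu}-\phi^2t^2/\gamma_n^2)_+ .
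\]
If $\nu=1$, then $\Delta_n=0$ once $G_n\ge\bar G$ and $\gamma_n\le\phi/L$. Together with $G_{n+1}\le(1+c_0)G_n$, this bounds $G_n$ as required.

Let $\nu<1$ and $\kappa=\nu/(1-\nu)$. At an unclipped step, $\Delta_n>0$ forces $t^{1-\nu}<L\gamma_n/\phi$, so $\Delta_n\le L^2(L\gamma_n/\phi)^{2\kappa}$. At a clipped step, $G_n<\bar G$. Thus $\Delta_n\le c_2F(G_n)^{-\kappa}$ for all $n$. Since $F'(t)\le3\ln^2t$ for $t\ge3$,
\[
F(G_{n+1})^{1+\kappa}-F(G_n)^{1+\kappa}\le3(1+\kappa)c_1^\kappa c_2\ln^2G_{n+1}\le c_3\ln^2(n+1).
\]
Summing, and using $1+\kappa=1/(1-\nu)$, proves the bound.
\end{proof}

The next two lemmas hold for any $\gamma_n>0$ and $M_n\in(0,\infty]$ that satisfy \eqref{adm}.

\begin{lemma}\label{lem:one}
For every $n$ and every $p\in C$,
\begin{gather}
v^n-w^n\in\gamma_nb^n+N_C(y^n),\qquad\|w^n-y^n\|^2\le\phi^2\|v^n-y^n\|^2+e_n,\label{one1}\\
\|w^n-p\|^2\le\|v^n-p\|^2-(1-\phi^2)\|v^n-y^n\|^2+e_n-2\gamma_n\ip{b^n}{y^n-p}.\label{one2}
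\end{gather}
\end{lemma}
\begin{proof}
Drop the index on the vectors and on $\gamma_n$, and put $\xi=v-\gamma a-y\in N_C(y)$. In both variants $w=v-\gamma b-t\xi$ for some $t\ge0$; in the Tseng variant $t=1$. This proves the inclusion. Next, $\|w-y\|\le\gamma\|a-b\|$. This is an equality in the Tseng variant, and otherwise follows from $y=P_{H_n}(v-\gamma a)$ and nonexpansiveness. So \eqref{one1} holds. Substituting it into the identity
\[
\|w-p\|^2=\|v-p\|^2-\|v-y\|^2+\|w-y\|^2-2\ip{v-w}{y-p}
\]
gives \eqref{one2}.
\end{proof}

Define the error and the radius of a block by
\[
E_k=\sum_{n\in\mathcal B_k}e_n,\qquad\rho_k=\max_{n\in\mathcal B_k}\max\{\|y^n-s^k\|,\|w^n-s^k\|\}.
\]
Then $\sum E_k<\infty$ and $\|z^k-s^k\|\le\rho_k$. The following lemma is the core of the paper. A block with a large radius moves closer to every solution, and a block with a small radius certifies approximate stationarity.

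\begin{lemma}\label{lem:block}
Put $c_\phi=(1-\phi)^3/144$.
\begin{enumerate}[label=(\roman*)]
\item If $u\in S(C,A)$, then $\|z^k-u\|^2\le\|s^k-u\|^2-c_\phi\rho_k^2+2E_k$.
\item If $p\in C$, then $\sum_{n\in\mathcal B_k}\gamma_n\ip{b^n}{y^n-p}\le\rho_k\|s^k-p\|+E_k/2$.
\item Assume (C1). If, along a subsequence, $s^k\rightharpoonup q$, $\rho_k\to0$ and $(\rho_k+E_k)/\ell_k\to0$, then $q\in S(C,A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m$ and $m'$ be the first and last indices of $\mathcal B_k$.

(i) Put $t=\|s^k-y^m\|$, $d=\|\bar w^k-w^m\|$ and $\Sigma=(1-\phi^2)t^2+d^2/4+E_k$. The vector $b^n$ is a positive multiple of $Ay^n$, and $y^n\in C$, so $\ip{b^n}{y^n-u}\ge0$. Summing \eqref{one2} gives
\[
\|w^n-u\|^2\le\|s^k-u\|^2-(1-\phi^2)t^2+E_k\qquad(n\in\mathcal B_k).
\]
Hence
\[
\|z^k-u\|^2=\tfrac12\|w^m-u\|^2+\tfrac12\|\bar w^k-u\|^2-\tfrac14d^2\le\|s^k-u\|^2-\Sigma+2E_k .
\]
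It remains to show $\Sigma\ge c_\phi\rho_k^2$. By \eqref{one1}, $\|w^m-s^k\|\le2t+\sqrt{E_k}$. By the choice of $\bar w^k$, all $v^n,w^n$ in the block therefore lie within $\sigma:=2t+d+\sqrt{E_k}$ of $s^k$. Using \eqref{one1} again,
\[
(1-\phi)\|v^n-y^n\|\le\|v^n-w^n\|+\sqrt{e_n}\le3\sigma .
\]
So $\rho_k\le4\sigma/(1-\phi)$. The Cauchy--Schwarz inequality gives $\sigma^2\le\big(\frac4{1-\phi^2}+5\big)\Sigma\le\frac{9}{1-\phi}\Sigma$, and (i) follows.

(ii) Sum \eqref{one2} over the block and use $\|s^k-p\|^2-\|w^{m'}-p\|^2\le2\rho_k\|s^k-p\|$.

(iii) We can write $b^n=\mu_n\hat Ay^n$ with $\mu_n\ge\mu:=\min\{1,\inf_nM_n\}$. Put
\[
\Lambda=\sum_{n\in\mathcal B_k}\gamma_n\mu_n\ge\mu\ell_k,\qquad g=\frac1\Lambda\sum_{n\in\mathcal B_k}\gamma_nb^n,\qquad p=P_C(y^m-g).
\]
Then $g\in K_{2\rho_k}(y^m)$ and $\|s^k-p\|\le\rho_k+1$. By \eqref{proj} and (ii),
\[
\|y^m-p\|^2\le\ip{g}{y^m-p}\le2\rho_k+\frac1\Lambda\sum_{n\in\mathcal B_k}\gamma_n\ip{b^n}{y^n-p}
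\le2\rho_k+\frac{\rho_k(\rho_k+1)+E_k/2}{\mu\ell_k}.
\]
Along the subsequence the right side tends to zero and $y^m\rightharpoonup q$. Now (AD) applies.
\end{proof}

\begin{theorem}\label{thm:main}
Under (C1)--(C4), the sequences $\{x^k\}$, $\{z^k\}$, $\{v^n\}$, $\{y^n\}$ and $\{w^n\}$ of Algorithm~\ref{alg} converge strongly to $u=P_\Omega0$, the minimum-norm common solution. The same holds if \eqref{rule} is replaced by any choice of $\gamma_n>0$ and $M_n\in(0,\infty]$ satisfying \eqref{adm}.
\end{theorem}
\begin{proof}
Put $\beta_k=\eta_k/(1-\theta_k)$ and $t^k=z^k+\beta_k(Tz^k-z^k)$, so that $x^{k+1}=(1-\theta_k)t^k$. Choose $k_0$ and $\alpha>0$ such that $\theta_k\le1/2$ and $1-\lambda-\beta_k\ge\alpha$ for $k\ge k_0$. From now on $k\ge k_0$. Set
\[
d_k=\|x^k-u\|^2,\qquad D_k=c_\phi\rho_k^2+\alpha\eta_k\|z^k-Tz^k\|^2+E_k .
\]
By \eqref{demi}, $\|t^k-u\|^2\le\|z^k-u\|^2-\beta_k(1-\lambda-\beta_k)\|z^k-Tz^k\|^2$. With Lemma~\ref{lem:block}(i), this yields
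\begin{equation}\label{descent}
\|t^k-u\|^2\le\|s^k-u\|^2-D_k+3E_k .
\end{equation}
Since $\|s^k-x^k\|\le\zeta_k$, Young's inequality gives $\|s^k-u\|^2\le(1+\theta_k/2)d_k+(1+2/\theta_k)\zeta_k^2$. Hence
\begin{equation}\label{inertia}
(1-\theta_k)\|s^k-u\|^2\le(1-\theta_k/2)d_k+3\zeta_k^2/\theta_k .
\end{equation}

\noindent\textbf{Claim 1.} \emph{All the sequences in the statement, and $\{s^k\}$, $\{t^k\}$, are bounded.}

Let $Q=2\sup_k(\|u\|^2+3\zeta_k^2/\theta_k^2)$. By convexity, \eqref{descent} and \eqref{inertia},
\[
d_{k+1}\le(1-\theta_k)\|t^k-u\|^2+\theta_k\|u\|^2\le(1-\theta_k/2)d_k+\theta_kQ/2+3E_k .
\]
Induction gives $d_k\le\max\{d_{k_0},Q\}+3\sum_{j<k}E_j$. So $\{x^k\}$ and $\{s^k\}$ are bounded. By \eqref{descent}, so are $\{t^k\}$ and $\{D_k\}$, and hence $\{\rho_k\}$.

\medskip\noindent\textbf{Claim 2.} \emph{We have $d_{k+1}\le(1-\theta_k/2)d_k+\theta_k\xi_k+3E_k$, where}
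\[
\xi_k=\frac{3\zeta_k^2}{\theta_k^2}+2\ip{u}{u-x^{k+1}}-\frac{D_k}{2\theta_k}.
\]

Apply $\|x+y\|^2\le\|x\|^2+2\ip{y}{x+y}$ to $x^{k+1}-u=(1-\theta_k)(t^k-u)-\theta_ku$. This gives
\[
d_{k+1}\le(1-\theta_k)\|t^k-u\|^2+2\theta_k\ip{u}{u-x^{k+1}}.
\]
Now use \eqref{descent}, \eqref{inertia} and $1-\theta_k\ge1/2$.

\medskip\noindent\textbf{Claim 3.} \emph{If $D_k=O(\theta_k)$ and $s^k\rightharpoonup q$ along a subsequence, then $q\in\Omega$ and $x^{k+1}\rightharpoonup q$ along it.}

Along this subsequence $\rho_k+E_k=O(\sqrt{\theta_k})$, which is $o(1)$ and $o(\ell_k)$ by (C4). Lemma~\ref{lem:block}(iii) gives $q\in S(C,A)$. Moreover $z^k\rightharpoonup q$ and $\|z^k-Tz^k\|^2=O(\theta_k/\eta_k)\to0$, so $q\in\Fix(T)$ by (C2). Finally,
\[
\|x^{k+1}-s^k\|\le\theta_k\|t^k\|+\|z^k-Tz^k\|+\|z^k-s^k\|\to0 .
\]

\noindent\textbf{Claim 4.} \emph{$d_k\to0$.}

Suppose that $\xi_k\ge\varepsilon>0$ along a subsequence. The first two terms of $\xi_k$ are bounded, so $D_k=O(\theta_k)$ along it. Pass to a further subsequence with $s^k\rightharpoonup q$. By Claim 3 and $u=P_\Omega0$, along that subsequence
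\[
\limsup\xi_k\le2\ip{u}{u-q}\le0,
\]
a contradiction. Thus $\limsup\xi_k\le0$ for the whole sequence, and Lemma~\ref{lem:xu} gives $d_k\to0$.

It follows that $s^k\to u$. By \eqref{descent}, $D_k\to0$, so $\rho_k\to0$. Hence the other sequences also converge to $u$.
\end{proof}

Lemmas~\ref{lem:mono} and~\ref{lem:classes} turn the theorem into concrete statements.

\begin{corollary}
Assume (C2) and (C4).
\begin{enumerate}[label=(\roman*)]
\item Let $A:H\to H$ be any monotone operator. If $(\bar A+N_C)^{-1}(0)\cap\Fix(T)$ is nonempty, Algorithm~\ref{alg} converges strongly to its minimum-norm point. For continuous $A$ this set is $\VI(C,A)\cap\Fix(T)$.
\item Let $B:H\to H$ be continuous, and either pseudomonotone, or quasimonotone with no zero in $C$. If $\VI(C,B)\cap\Fix(T)$ is nonempty, Algorithm~\ref{alg} applied to $A=B/\|B\|$ converges strongly to its minimum-norm point.
\end{enumerate}
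\end{corollary}

\begin{remark}\label{rem:old}
Theorem~\ref{thm:main} contains the main theorem of \cite{TFQ}. Let $A$ be monotone and $L$-Lipschitz. Take $M_n=\infty$, the step sizes \eqref{oldrule}, any $\phi\in(\phi_0,1)$, and $\ell_k=\min\{\gamma_1,\phi_0/L\}$. The step sizes never fall below this constant. So every block has one step, and Algorithm~\ref{alg} is exactly \eqref{old}. Moreover,
\[
\gamma_n\|a^n-b^n\|\le\phi_0\frac{\gamma_n}{\gamma_{n+1}}\|v^n-y^n\|\quad\text{and}\quad\frac{\gamma_n}{\gamma_{n+1}}\to1 .
\]
Thus $e_n=0$ for large $n$, and \eqref{adm} holds. In \cite{TFQ} the conditions on $\theta_k,\zeta_k$ are ours, and $\eta_k\in(a,b)\subset(0,(1-\lambda)(1-\theta_k))$ with $a>0$. These imply (C4). The Tseng variant gives their second theorem in the same way.

The new rule \eqref{rule} also returns to this regime when it can. Suppose that $A$ is Lipschitz on bounded sets and $\ell_k\to0$. By Claim 1 and Lemma~\ref{lem:step}(ii), $\gamma_n$ has a positive limit. So all late blocks consist of one unclipped step.
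\end{remark}

\subsection{The algorithm for several operators and the case $\lambda=1$}
Let $(C_i,A_i)$, $1\le i\le r$, be pairs of the same kind as $(C,A)$.

\begin{algo}\label{alg2}
Keep Steps 1 and 4 of Algorithm~\ref{alg}. Put $s^{k,1}=s^k$. For $i=1,\dots,r$, run Steps 2 and 3 for $(C_i,A_i)$ from $s^{k,i}$, and call the output $s^{k,i+1}$. Each pair has its own step counter and its own sequence $G_n$. Put $z^k=s^{k,r+1}$.
\end{algo}

\begin{theorem}\label{thm:family}
Suppose that every $(C_i,A_i)$ satisfies (AD), that (C2) and (C4) hold, and that $\Omega'=\Fix(T)\cap\bigcap_iS(C_i,A_i)$ is nonempty. Then the sequence $\{x^k\}$ of Algorithm~\ref{alg2} converges strongly to $P_{\Omega'}0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:step}(i) and~\ref{lem:block} do not depend on how the starting points of the blocks are chosen, so they apply to each pair. Let $\rho_{k,i}$ and $E_{k,i}$ be the radii and errors, and put $\rho_k^2=\sum_i\rho_{k,i}^2$ and $E_k=\sum_iE_{k,i}$. Adding the $r$ inequalities of Lemma~\ref{lem:block}(i) gives \eqref{descent} for $u=P_{\Omega'}0$. Claims 1 and 2 follow as before. In Claim 3 we have $\|s^{k,i}-s^k\|\le\sqrt r\rho_k\to0$ for $i\le r+1$. Hence $s^{k,i}\rightharpoonup q$, and Lemma~\ref{lem:block}(iii) gives $q\in S(C_i,A_i)$ for each $i\le r$. The rest of Claims 3 and 4 is unchanged.
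\end{proof}

\begin{corollary}\label{cor:hemi}
Let $U:H\to H$ be a continuous pseudocontraction. Alternatively, let $U$ be hemicontractive and uniformly continuous on bounded sets, with $I-U$ demiclosed at zero. Assume (C1), (C4) with $\lambda=0$, and $S(C,A)\cap\Fix(U)\ne\emptyset$. Then Algorithm~\ref{alg2}, with the pairs $(C,A)$ and $(H,I-U)$ and with $T=I$, converges strongly to the minimum-norm point of this set.
\end{corollary}
\begin{proof}
The pair $(H,I-U)$ satisfies (AD) by Lemma~\ref{lem:classes}(i) or (iii). For (iii), note that hemicontractivity says $\Fix(U)\subset S(H,I-U)$. Remark~\ref{rem:sets} gives $S(H,I-U)=\Fix(U)$.
\end{proof}

\subsection{The rate for H\"older operators}
We measure accuracy by a Goldstein-type residual, which remains meaningful for discontinuous operators. Let $R(x)$ be the infimum of all $\varepsilon>0$ such that $\|x-Tx\|\le\varepsilon$ and the set
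\[
\conv\bigcup\{Ay+N_C(y):\ y\in C,\ \|y-x\|\le\varepsilon\}
\]
contains a vector of norm at most $\varepsilon$. For monotone $A$ we also use the resolvent $J=(I+\bar A+N_C)^{-1}$ and the residual
\[
R_J(x)=\max\{\|x-Tx\|,\|x-Jx\|\}.
\]
After $N$ extragradient steps, consider the completed blocks with no clipped step. Let $\hat z^N$ be the point $z^k$ of one that minimizes the computable quantity
\[
V_k=\rho_k^2+\|z^k-Tz^k\|^2+E_k .
\]

\begin{theorem}\label{thm:rate}
Let $T$ be $\lambda$-demicontractive, let (C3) hold, and let $A$ be $\nu$-H\"older on bounded sets, where $\nu\in[0,1]$. Run Algorithm~\ref{alg} with
\[
\theta_k=\frac1{k+1},\qquad\zeta_k\le\theta_k^2,\qquad\eta_k=\eta(1-\theta_k),\qquad\ell_k=\ell,
\]
where $0<\eta<1-\lambda$ and $\ell>0$. There are $c$ and $N_0$ such that, for $N\ge N_0$, the point $\hat z^N$ is defined and
\[
R(\hat z^N)\le c\,N^{-(1+\nu)/4}(\ln N)^{(1-\nu)/2}.
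\]
If $A$ is monotone, the same bound holds for $R_J(\hat z^N)$. If $A$ has a global H\"older constant $L$, then $c$ and $N_0$ depend only on $\nu$, $\lambda$, the parameters of the algorithm, and upper bounds for $L,\|u\|,\|Au\|,\|x^1\|$, where $u=P_\Omega0$.
\end{theorem}
\begin{proof}
The letter $c$ denotes positive constants with the stated dependence. Claims 1 and 2 of Theorem~\ref{thm:main} used neither (C1) nor demiclosedness. They hold here with $k_0=1$ and $\alpha=1-\lambda-\eta$. By the proof of Claim 1, all $v^n,y^n$ lie in a ball about $u$ whose radius is bounded in terms of $\|u\|,\|x^1\|,\gamma,M,\phi$. So Lemma~\ref{lem:step}(ii) applies.

Let $K$ be the number of blocks completed in $N$ steps. The step sizes are nonincreasing, and their sum over one block is less than $\ell+\gamma_1$. Hence
\begin{equation}\label{count}
(K+1)(\ell+\gamma_1)\ge N\gamma_N\ge cN^{(1+\nu)/2}(\ln(N+1))^{-(1-\nu)} .
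\end{equation}
Claim 2 gives $D_k/2\le d_k-d_{k+1}+c\theta_k+3E_k$. Since $V_k\le cD_k$ and $\sum_{K/2<k\le K}\theta_k\le1$, we obtain $\sum_{K/2<k\le K}V_k\le c$. The number of clipped steps is bounded. So for $N\ge N_0$, at least $K/4>0$ of these blocks have no clipped step. The selected block therefore has $V_k\le c/K$. By \eqref{count}, it remains to bound both residuals of its point $z^k$ by $c\sqrt{V_k}$.

Let $m'$ be the last index of this block, and put $\tau=\sum_{n\in\mathcal B_k}\gamma_n\ge\ell$. By \eqref{one1},
\[
\frac{s^k-w^{m'}}{\tau}=\sum_{n\in\mathcal B_k}\frac{\gamma_n}{\tau}\cdot\frac{v^n-w^n}{\gamma_n},\qquad\frac{v^n-w^n}{\gamma_n}\in Ay^n+N_C(y^n).
\]
This convex combination has norm at most $\rho_k/\ell$, and $\|y^n-z^k\|\le2\rho_k$. Thus $R(z^k)\le c\sqrt{V_k}$.

Now let $A$ be monotone. Put $p=Js^k$ and $r=\|s^k-p\|$. Since $s^k-p\in(\bar A+N_C)p$ and $Ay^n\in(\bar A+N_C)y^n$,
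\[
\ip{Ay^n}{y^n-p}\ge\ip{s^k-p}{y^n-p}\ge r^2-\rho_kr .
\]
Lemma~\ref{lem:block}(ii) gives $\tau(r^2-\rho_kr)\le\rho_kr+E_k/2$. Hence $r\le(1+1/\ell)\rho_k+\sqrt{E_k/(2\ell)}$. As $I-J$ is nonexpansive, $\|z^k-Jz^k\|\le r+\rho_k\le c\sqrt{V_k}$.
\end{proof}

These parameters satisfy (C4). Under (C1) and (C2), one run therefore has both this rate and strong convergence.

\section{Examples}\label{sec4}
The three examples are analytical. They show that the algorithm of \cite{TFQ} had to be changed, that the averaging in (AD) cannot be dropped, and that the power of $N$ in Theorem~\ref{thm:rate} is optimal.

\begin{example}\label{ex:old}
Let $H=C=\mathbb R$, $T=I$, $0<\nu<1$ and $Ax=\sgn(x-1)|x-1|^\nu$. This operator is monotone and $\nu$-H\"older, and the only solution is $1$. Take $\eta_k=1/2$ and $\zeta_k=\theta_k^2$. \emph{For any $x^0,x^1,\delta,\gamma_1,\phi_0$, there are $\theta_k\in(0,1/32]$ with $\theta_k\to0$ and $\sum\theta_k=\infty$ for which \eqref{old} does not converge to $1$.} Such parameters meet the conditions of \cite{TFQ}.

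\begin{proof}
The iteration reads $y^k=s^k-\gamma_kAs^k$ and $x^{k+1}=(1-\theta_k)(s^k-\gamma_kAy^k)$. Suppose that it converges to $1$ for every such $\{\theta_k\}$. Fix $\varepsilon\in(0,1/32]$ and any finite initial segment of $\{\theta_k\}$, and continue with $\theta_k=\varepsilon/k$. Then $x^k,s^k,y^k\to1$.

If $s^k=1$ in this continuation, then $x^{k+1}=1-\theta_k$, and $\zeta_{k+1}<\theta_k$ forces $s^{k+1}\ne1$. So $s^k\ne y^k$ infinitely often. For these $k$,
\[
\frac{|s^k-y^k|}{|As^k-Ay^k|}\le\frac1\nu\max\{|s^k-1|,|y^k-1|\}^{1-\nu}\to0 .
\]
Hence $\gamma_k\to0$. Once $\gamma_k\le\varepsilon^2$, switch to $\theta_k=\varepsilon$. From $|Ax|\le1+|x|$ and $|s^k-x^k|\le\varepsilon^2$ we then get
\[
|x^{k+1}|\le(1-\varepsilon)\big(|x^k|+4\varepsilon^2(1+|x^k|)\big)\le(1-\varepsilon/2)|x^k|+4\varepsilon^2 .
\]
Since $8\varepsilon\le1/4$, after finitely many such steps $|x^k|\le1/2$. We may take at least $1/\varepsilon$ of them.

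Repeat this extension with $\varepsilon=2^{-5},2^{-6},\dots$. The resulting $\theta_k$ tend to zero and have infinite sum, yet $|x^k|\le1/2$ infinitely often. This contradicts the supposition.
\end{proof}
\end{example}

\begin{example}\label{ex:plain}
Let $H=C=\mathbb R^2$ and $T=I$. For $u\in\mathbb R^2$ define
\[
A_ux=\begin{cases}(\sgn(x_1-u_1),\,0),&x_1\ne u_1,\\(0,\,\sgn(x_2-u_2)),&x_1=u_1.\end{cases}
\]
This operator is pseudomonotone. Indeed, suppose $\ip{A_ux}{y-x}\ge0$. If $x_1\ne u_1$, then $A_uy=A_ux$. If $x_1=u_1\ne y_1$, then $\ip{A_uy}{y-x}>0$. On the line $x_1=u_1$ the operator is monotone. We have $\VI(C,A_u)=S(C,A_u)=\{u\}$. Since $\|A_ux\|=1$ for $x\ne u$, the ordinary demiclosedness condition in Lemma~\ref{lem:classes}(iii) holds.

\emph{No deterministic method that accesses $A_u$ only through its values converges to $u$ for all $u$.} To see this, consider the points that the method can query when all earlier answers lie in $\{(\pm1,0)\}$. They form a countable set. Choose $u_1$ different from all their first coordinates. Then every answer is $(\pm1,0)$, and the whole run is independent of $u_2$.

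The mapping $I-A_u$ is hemicontractive. So the example also shows that $\lambda=1$ cannot be allowed in (C2) without a further hypothesis.
\end{example}

\begin{example}\label{ex:lower}
Let $N\ge1$, $\nu\in[0,1]$, $C=H$ and $\dim H\ge3N+2$. Fix a unit vector $f_0$, and let $T$ be the orthogonal projection onto $f_0^\perp$. Consider any deterministic method that knows $T$, evaluates $A$ at $N$ points, and returns a point $x$. \emph{There is a monotone $A$, $\nu$-H\"older on $H$ with constant $2$, which has a zero of norm at most $1$ in $\Fix(T)$, such that}
\[
\min\{R(x),R_J(x)\}\ge\varepsilon_0:=\tfrac1{10}N^{-(1+\nu)/4}.
\]

\begin{proof}
\emph{The operators.} Put
\[
h=\frac1{5\sqrt N},\qquad\kappa=h^{(1-\nu)/2}\le1,\qquad\varepsilon=h^{(1+\nu)/2}.
\]
Then $h^\nu\kappa=\varepsilon$, $\kappa\varepsilon=h$ and $\varepsilon\ge2\varepsilon_0$. Let $f_0,f_1,\dots,f_{2N}$ be orthonormal, and put $g_i=f_i+\kappa f_0$ for $i\ge1$. Let $\Pi=\{\pi\in\mathbb R^{2N}:\pi\ge0,\ \sum_i\pi_i\le1\}$ and
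\[
\Phi_i(y,\pi)=\ip{g_i}{y}-3h+h(\pi_1+\dots+\pi_i).
\]
For $\omega\in\mathbb R^{2N}$,
\begin{equation}\label{tri}
\sum_i\omega_i(\omega_1+\dots+\omega_i)=\tfrac12\sum_i\omega_i^2+\tfrac12\Big(\sum_i\omega_i\Big)^2\ge\tfrac12\Big\|\sum_i\omega_ig_i\Big\|^2 .
\end{equation}
So $\Phi(y,\cdot)$ is affine and strongly monotone. Hence there is a unique $\pi(y)\in\Pi$ with
\begin{equation}\label{small}
\ip{\Phi(y,\pi(y))}{\pi'-\pi(y)}\ge0\qquad\forall\pi'\in\Pi .
\end{equation}
Define $Ay=-h^\nu\sum_i\pi_i(y)g_i$. Add the inequalities \eqref{small} for $y$ and $y'$, and use \eqref{tri} with $\omega=\pi(y)-\pi(y')$. This gives
\[
\ip{Ay-Ay'}{y-y'}\ge\tfrac12h^{1-\nu}\|Ay-Ay'\|^2 .
\]
Thus $A$ is monotone and $2h^{\nu-1}$-Lipschitz. Also $\|\sum_i\omega_ig_i\|^2\le3$, so
\[
\|Ay-Ay'\|\le2h^\nu\min\{1,\|y-y'\|/h\}\le2\|y-y'\|^\nu .
\]
The point $x^*=3h\sum_{i\ge1}f_i$ has $\Phi(x^*,0)=0$. Hence $Ax^*=0$, $Tx^*=x^*$ and $\|x^*\|=3\sqrt2/5<1$.

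\emph{The choice of the $f_i$.} Suppose that $\ip{f_i}{y}=0$ for all $i\ge j$, where $j\ge1$. For $i>j$ we then have $\Phi_i=\Phi_{i-1}+h\pi_i(y)$ at $(y,\pi(y))$. If $\pi_i(y)>0$, moving this mass to the index $i-1$ violates \eqref{small}. So $\pi_i(y)=0$ for $i>j$, and $Ay$ is determined by $y$ and $f_0,\dots,f_j$.

At the $j$th query, choose $f_j$ orthogonal to $f_0,\dots,f_{j-1}$ and to the first $j$ query points, and answer with the value just described. After the output $x$ is known, choose $f_{N+1},\dots,f_{2N}$ orthogonal also to all query points and to $x$. The dimension allows this, and the resulting operator agrees with every answer.

\emph{The residuals.} We may assume $\|x-Tx\|=|\ip{f_0}{x}|<\varepsilon_0$. Let $\|y-x\|\le\varepsilon_0$, so that $\kappa|\ip{f_0}{y}|<\kappa\varepsilon=h$. Suppose that $\sum_i\pi_i(y)<1$. Then \eqref{small} gives $\Phi_i\ge0$, and hence $\ip{f_i}{y}>h$, for every $i\ge1$. Since $\ip{f_i}{x}=0$ for $i>N$, we get $\|y-x\|>h\sqrt N=1/5>\varepsilon_0$, which is false.

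Therefore $\sum_i\pi_i(y)=1$ and $\ip{f_0}{Ay}=-\varepsilon$ whenever $\|y-x\|\le\varepsilon_0$. Every convex combination of such values has norm at least $\varepsilon>\varepsilon_0$, so $R(x)\ge\varepsilon_0$. If $\|x-Jx\|\le\varepsilon_0$, then $y=Jx$ would give $\|x-Jx\|=\|Ay\|\ge\varepsilon>\varepsilon_0$. So $R_J(x)\ge\varepsilon_0$ as well.
\end{proof}

These instances have $L=2$, $\lambda=0$, $\|u\|\le1$ and $Au=0$. The constants of Theorem~\ref{thm:rate} are uniform over them. So that theorem is optimal up to the factor $(\ln N)^{(1-\nu)/2}$, even when $A$ is monotone and $T$ is a known linear projection.
\end{example}

\section{Final remarks}\label{sec5}
Once extragradient steps are grouped into blocks, strong convergence to the minimum-norm common solution needs neither monotonicity nor a modulus of continuity. Averaged demiclosedness suffices, and no line search is required. The price is that blocks can grow long when the operator is rough. Theorem~\ref{thm:rate} counts all these inner steps, and Example~\ref{ex:lower} shows that the resulting power of $N$ is unavoidable.

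The rate concerns a computable best iterate, not the last one. For $\nu<1$ a logarithmic gap remains between the two bounds. We have not tested the algorithms numerically.

\end{document}
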